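# A Short Proof of a Corrected Stuttering Reduction for Admissible Asynchronous Hyperproperties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous HyperLTL (A-HLTL) relates traces that advance at different speeds. The main result of Baumeister, Coenen, Bonakdarpour, Finkbeiner and Sánchez concerns sentences $\forall\pi_1\ldots\pi_n.\mathsf E.\psi$ with $\psi$ *admissible*, interpreted over fair trajectories. It reduces their model-checking problem to universal HyperLTL on a stuttering Kripke structure. We give a short, self-contained proof of this reduction. We keep the fragment, the Kripke structure and the quantifier prefix, but translate the phase formula differently. Some change is necessary, since a counterexample with three traces shows that the translation printed in their arXiv paper is unsound. Our proof rests on two elementary lemmas and uses no dependency cycles, games or automata. The same lemmas also validate a small repair of the original translation.

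## 1 Introduction

Hyperproperties [6] constrain several executions of a system at once. A standard example is observational determinism [11], under which executions with equal public inputs must look alike to an observer. The logic HyperLTL [5] expresses such requirements by reading several traces in lock-step. It therefore distinguishes $\emptyset\{a\}^\omega$ from $\emptyset\emptyset\{a\}^\omega$, although an observer without a clock cannot. In the logic A-HLTL of Baumeister et al. [1], a *trajectory* selects the traces that advance at each instant. The two traces above then satisfy

$$\forall\pi_1\pi_2.\ \mathsf E.\ \Box(a_{\pi_1}\leftrightarrow a_{\pi_2}),$$

where $\mathsf E$ asks for a fair trajectory, one that advances every trace infinitely often.

Model checking A-HLTL is undecidable in general [1]. The main result of [1], Theorem 1 there, treats *admissible* formulas $\psi$. Their only temporal constraint between traces is one invariant made of equivalences, called the *phase formula*. The theorem has the form

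$$\mathcal K\models\forall\pi_1\ldots\pi_n.\mathsf E.\psi\quad\text{iff}\quad\mathcal K^{st}\models\forall\pi_1\ldots\pi_n.\psi_{sync},$$

where $\mathcal K^{st}$ adds stuttering steps to $\mathcal K$ and $\psi_{sync}$ is synchronous. The difficulty is the change of quantifier: the left side asks for one trajectory, while the right side ranges over all stutterings. The argument in [1] classifies the obstructions into unequal numbers of phases and cyclic dependencies. Beutner and Finkbeiner [3] later decided the fragment by building a verification game and analysing a maximal strategy in it.

In this paper, we prove the reduction for all admissible formulas, over fair trajectories, using a single obstruction. A set of traces is *stuck* if no part of it can advance and the traces outside it never again change a proposition they share with it. The proof has two steps.

1. The coordinatewise maximum of two position vectors that can be reached without violating the invariant again satisfies the invariant. So if a good trajectory exists, no legal sequence of moves gets stuck.
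2. A scheduler that tries all moves in turn either produces a good trajectory or starves some traces, and the starved traces form a stuck set.

There is thus no need to classify obstructions or to choose moves well.

Our $\psi_{sync}$ differs from that of [1] in the subformula that replaces the phase formula. With the original subformula the equivalence is false, because its list of obstructions is incomplete. We give a counterexample and prove that a small repair restores the equivalence. We do not revisit the undecidability theorem or the acceleration construction of [1].

*Organization.* Sections 2 and 3 fix the notation. Section 4 presents the reduction, and Section 5 examines the original translation. Section 6 covers related work, and Section 7 concludes. Appendix A contains the complete proof of the reduction, and Appendix B that of the repair.

## 2 Preliminaries

A *trace* over a finite set $\mathsf{AP}$ of propositions is an infinite word over $2^{\mathsf{AP}}$, with positions numbered from $0$. A *stuttering expansion* of a trace replaces each letter by finitely many copies of it, at least one.

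A *Kripke structure* $\mathcal K=\langle S,S_{init},\delta,L\rangle$ has states $S$, initial states $S_{init}$, a transition relation $\delta$ under which every state has a successor, and a labeling $L:S\to2^{\mathsf{AP}}$. Its traces are the label sequences of the infinite paths that start in $S_{init}$.

We write $[n]=\{1,\ldots,n\}$, and $\mathbf 1_I\in\{0,1\}^n$ for the indicator vector of $I\subseteq[n]$. Vectors in $\mathbb N^n$ are called *points*, and $\max$ is taken coordinatewise.

**HyperLTL.** Quantifier-free formulas are built from atoms $p_{\pi_i}$ with $\neg$, $\vee$, $\bigcirc$ and $\mathcal U$, with the usual abbreviations. They are evaluated on a tuple $\sigma=(\sigma_1,\ldots,\sigma_n)$ of traces as in LTL, where $p_{\pi_i}$ holds at time $k$ if $p\in\sigma_i(k)$. A sentence quantifies the variables $\pi_i$ over the traces of a Kripke structure. We use one external result, and only for Corollary 1: whether a finite Kripke structure satisfies a HyperLTL sentence is decidable [5].

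## 3 Asynchronous HyperLTL

**Trajectories.** A *walk* is an infinite sequence $w$ of points with $w^0=\mathbf 0$ and $w^{k+1}=w^k+\mathbf 1_{I_k}$ for sets $I_k\subseteq[n]$. A step is *idle* if $I_k=\emptyset$. A *trajectory* is a walk without idle steps. In the terms of [1], $w_i^k$ is the pointer of $\pi_i$ after $k$ steps.

A walk is *fair* if all its coordinates are unbounded. Every finite prefix of a walk extends to a fair walk. Deleting the idle steps of a fair walk leaves a fair trajectory through the same points.

**Syntax and semantics.** An A-HLTL sentence consists of trace quantifiers followed by $\mathsf E.\psi$ or $\mathsf A.\psi$, with $\psi$ quantifier-free. Let $\sigma[w]$ be the tuple whose $i$-th trace is $k\mapsto\sigma_i(w_i^k)$. Then $\sigma\models\mathsf E.\psi$ if $\sigma[w]\models\psi$ for some fair trajectory $w$, and $\sigma\models\mathsf A.\psi$ if this holds for every fair trajectory.

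The displayed semantics of [1] omits fairness, but its proofs assume it, as does [3]. The assumption is needed. If $\pi_1$ could be frozen, the single trace $\emptyset\{a\}^\omega$ would satisfy $\forall\pi_1\pi_2.\mathsf E.\Box\neg a_{\pi_1}$, although $\Box\neg a$ fails on all its stuttering expansions.

## 4 Model-Checking Admissible Formulas

Following [1], a formula $\psi$ is *admissible* if it is built with $\neg$ and $\vee$ from:

1. *state formulas*, which have no temporal operators;
2. *monadic formulas*, which mention one trace variable and are invariant under stuttering; and
3. one occurrence of a *phase formula* $\psi_{ph}=\Box\,\mathit{agree}$.

Here $\mathit{agree}$ is a conjunction of *atomic phase formulas* $\bigwedge_{p\in P}(p_{\pi_i}\leftrightarrow p_{\pi_j})$ with $i\ne j$, each denoted by $(i,j,P)$. The occurrence of $\psi_{ph}$ is *positive* if it lies under an even number of negations, and *negative* otherwise. Replacing it by $\xi$ gives $\psi[\psi_{ph}\triangleleft\xi]$.

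*Stuttering Kripke structure.* We use the structure $\mathcal K^{st}$ of [1]. For each state $s$ it adds a non-initial copy $s^{st}$ labeled $L(s)\cup\{st\}$, where $st$ is a fresh proposition. It also adds the transitions $(s,s^{st})$ and $(s^{st},s^{st})$, and $(s^{st},s')$ for each $(s,s')\in\delta$. Put $\mathit{fair}=\bigwedge_i\Box\Diamond\neg st_{\pi_i}$.

Let $\sigma^{st}[w]$ be $\sigma[w]$ with $st$ added to trace $i$ at the times $k>0$ with $w_i^k=w_i^{k-1}$. Inserting or deleting the copies $s^{st}$ along paths gives the following correspondence.

> **(C)** The tuples of traces of $\mathcal K^{st}$ that satisfy $\mathit{fair}$ are exactly the tuples $\sigma^{st}[w]$, where $\sigma$ is a tuple of traces of $\mathcal K$ and $w$ is a fair walk.

For fixed $\sigma$, we say that a formula holds *on* $w$ if $\sigma^{st}[w]$ satisfies it.

*Stuck sets.* Fix $\sigma$. For each atomic phase formula $(i,j,P)$ and each $p\in P$, we call both $(i,j,p)$ and $(j,i,p)$ *links*. At a point $x$, the link $(i,j,p)$ *reads* the truth values of $p$ in $\sigma_i(x_i)$ and $\sigma_j(x_j)$, and it *holds* if they are equal.

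A point is *consistent* if all links hold there. A walk is *aligned* if all its points are consistent. A point is *reachable* if it lies on an aligned walk, which need not be fair and may idle forever.

A nonempty set $X\subseteq[n]$ is *stuck at* $x$ if:

- **(S1)** $x+\mathbf 1_I$ is inconsistent for every nonempty $I\subseteq X$; and
- **(S2)** for every link $(i,j,p)$ with $i\in X$ and $j\notin X$, the value of $p$ on $\sigma_j$ is constant from position $x_j$ on.

*The synchronous formula.* Define

$$p^+_{\pi}=\bigcirc\big(st_\pi\ \mathcal U\ (\neg st_\pi\wedge p_\pi)\big),\qquad \mathit{const}(j,p)=\Box p_{\pi_j}\vee\Box\neg p_{\pi_j}.$$

At time $k$ on a fair walk $w$, the formula $p^+_{\pi_i}$ says that $p\in\sigma_i(w^k_i+1)$. Let $\mathit{agree}_I$ be $\mathit{agree}$ with $p_{\pi_i}$ replaced by $p^+_{\pi_i}$ for all $p$ and all $i\in I$. It says that $w^k+\mathbf 1_I$ is consistent. Hence

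$$\mathit{stuck}=\bigvee_{\emptyset\ne X\subseteq[n]}\Big(\bigwedge_{\emptyset\neq I\subseteq X}\neg\mathit{agree}_I\ \wedge\bigwedge_{\substack{\text{links }(i,j,p)\\ i\in X,\ j\notin X}}\mathit{const}(j,p)\Big)$$

says that some set is stuck at $w^k$. We set $\psi_{sync}=\mathit{fair}\to\psi[\psi_{ph}\triangleleft\psi']$, where

$$\psi'=\begin{cases}\mathit{agree}\wedge\neg\big(\mathit{agree}\ \mathcal U\ (\mathit{agree}\wedge\mathit{stuck})\big)&\text{if }\psi_{ph}\text{ is positive,}\\[3pt] \mathit{agree}\wedge\bigwedge_{\text{links }(i,j,p)}\mathit{const}(j,p)&\text{if }\psi_{ph}\text{ is negative.}\end{cases}$$

The size of $\psi'$ is $O(3^n|\psi_{ph}|)$, which is linear for a fixed number of traces.

*Example 1.* Take $\Box(a_{\pi_1}\leftrightarrow a_{\pi_2})$ and $\sigma_1=\emptyset\{a\}^\omega$. If $\sigma_2=\emptyset^\omega$, then $\{1\}$ is stuck at $\mathbf 0$, although the second trace can advance forever. If $\sigma_2=\emptyset\emptyset\{a\}^\omega$, then (S2) fails for $\{1\}$, and the walk $(0,0),(0,1),(1,2),(2,3),\ldots$ is fair and aligned.

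*Example 2.* Take the atomic phase formulas $(1,2,\{a\})$, $(2,3,\{b\})$ and $(3,1,\{c\})$, and the traces

$$\sigma_1=\{r^1\}\{a,c\}^\omega,\qquad\sigma_2=\{r^2\}\{a,b\}^\omega,\qquad\sigma_3=\{r^3\}\{b\}\{b,c\}^\omega.$$

At $\mathbf 0$, the links for $a$ force traces 1 and 2 to advance together, and those for $b$ do the same for traces 2 and 3. Advancing all three breaks the links for $c$. So $\{1,2,3\}$ is stuck at $\mathbf 0$.

**Theorem 1.** *For every Kripke structure $\mathcal K$ and every admissible $\psi$, with $\mathsf E$ ranging over fair trajectories,*

$$\mathcal K\models\forall\pi_1\ldots\pi_n.\mathsf E.\psi\quad\text{iff}\quad\mathcal K^{st}\models\forall\pi_1\ldots\pi_n.\psi_{sync}.$$

The proof, in Appendix A, shows that a fair aligned walk exists exactly when $\mathbf 0$ is consistent and no set is stuck at a reachable point. The latter condition is universal, so it can be checked on all stutterings.

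We also recover the decidability statement of [1, Theorem 3]. Its co-admissible formulas are included, since we allow both polarities.

**Corollary 1.** *Over fair trajectories, model checking finite Kripke structures is decidable for sentences with prefix $\forall^*$ or $\exists^*$, modality $\mathsf E$ or $\mathsf A$, and an admissible body.*

## 5 Unsoundness and Repair of the Original Translation

Theorem 1 does not depend on this section. For positive $\psi_{ph}$, the translation in [1] uses

$$\psi'_{orig}=\neg\big(\mathit{phase}\ \mathcal U\ (\mathit{missalign}\vee\mathit{block})\big)\wedge(\Box\mathit{phase}\to\psi_{ph})$$

in place of $\psi'$. Up to propositional rewriting, its ingredients are

$$\begin{aligned}
\mathit{change}_P(i)&=\textstyle\bigvee_{p\in P}\big(p_{\pi_i}\not\leftrightarrow\bigcirc(st_{\pi_i}\,\mathcal U\,p_{\pi_i})\big),\\
\mathit{phase}&=\textstyle\bigwedge_{(i,j,P)}\big((\bigcirc\neg st_{\pi_i}\wedge\mathit{change}_P(i))\leftrightarrow(\bigcirc\neg st_{\pi_j}\wedge\mathit{change}_P(j))\big),\\
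\mathit{missalign}&=\textstyle\bigvee_{(i,j,P)}\big(\Box\neg\mathit{change}_P(i)\not\leftrightarrow\Box\neg\mathit{change}_P(j)\big),\\
\mathit{block}&=\textstyle\bigvee_C\bigwedge_{(i,j,P)\in C}\big(\mathit{change}_P(i)\wedge\neg\mathit{change}_P(j)\big).
\end{aligned}$$

Here each atomic phase formula $(i,j,P)$ is an arc from $i$ to $j$, and $C$ ranges over the simple cycles.

**Proposition 1.** *With $\psi'_{orig}$ in place of $\psi'$, the implication from right to left in Theorem 1 fails for some $\mathcal K$ and some admissible $\psi$ with $n=3$ and $\psi_{ph}$ positive.*

*Proof.* Let $\mathcal K$ be the seven-state structure made of three disjoint lassos for the traces of Example 2. With the phase formula of that example, let

$$\psi=(r^1_{\pi_1}\wedge r^2_{\pi_2}\wedge r^3_{\pi_3})\to\psi_{ph}.$$

Only $(\sigma_1,\sigma_2,\sigma_3)$ satisfies the premise. On this tuple every non-idle step from $\mathbf 0$ breaks a link, so $\mathcal K\not\models\forall\pi_1\pi_2\pi_3.\mathsf E.\psi$.

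Now take any fair walk for this tuple. While the walk is at $\mathbf 0$, the formula $\mathit{change}$ holds at both ends of each arc, except that $\mathit{change}_{\{c\}}(3)$ becomes true only later. So $\mathit{missalign}$ is false at these times. So is $\mathit{block}$, because both ends of the arc for $a$ change.

The first non-idle step violates $\mathit{phase}$. Hence both the until formula and $\Box\mathit{phase}$ are false, and $\psi'_{orig}$ holds. By (C), $\mathcal K^{st}$ satisfies the translated sentence. ∎

The formula $\mathit{block}$ requires every trace on a cycle to wait strictly for the next one. In fact one strict wait is already fatal when the other arcs demand simultaneous moves. To repair this, we let cycles use arcs in either direction and put

$$\begin{aligned}
\mathit{change}_P(i)&=\textstyle\bigvee_{p\in P}(p_{\pi_i}\not\leftrightarrow p^+_{\pi_i}),\\
\mathit{block}&=\textstyle\bigvee_C\Big(\bigwedge_{(i,j,P)\in C}\mathit{change}_P(i)\ \wedge\ \bigvee_{(i,j,P)\in C}\neg\mathit{change}_P(j)\Big).
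\end{aligned}$$

The first line gives $\mathit{change}$ the meaning described in words in [1]. The printed formula overlooks a pending change from true to false while the trace stutters.

**Theorem 2.** *With these repairs, and for positive $\psi_{ph}$, Theorem 1 also holds with $\psi'_{orig}$ in place of $\psi'$.*

Appendix B derives this from the two lemmas of Appendix A.

## 6 Related Work

The logic, the admissible fragment, the structure $\mathcal K^{st}$ and the plan of searching for a legal prefix that ends in an obstruction are due to Baumeister et al. [1]. Their proof also counts phase changes, and our negative case is their observation on co-phase formulas. The gap in their argument is the step from $\psi'_{orig}$ to an expansion that satisfies $\Box\mathit{phase}$. In our proof, a round-robin scheduler constructs the aligned walk.

Beutner and Finkbeiner gave two other routes to decidability.

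- In [2], a scheduler is quantified strategically in the logic HyperATL\*. The completeness argument there treats a phase formula on one pair of traces, and decidability comes from model checking HyperATL\*.
- In [3], general admissible formulas are decided by a game whose vertices carry windows of states, pointers and the state of a deterministic automaton. The sets of traces that can safely advance are closed under union, and the verifier follows the strategy of advancing the largest one.

The second is the closest to our work, and Lemma 1 can be seen as a global form of its closure under union. Applying the closure to two arbitrary reachable points lets us compare any legal prefix with a witness in one step. This removes the need for a canonical strategy and yields a universal HyperLTL sentence directly. The game of [3] has the separate merit of being sound beyond the admissible fragment.

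Closure under maximum is a familiar idea, found in the lattice of consistent cuts [9] and in max-closed constraints [8]. Round-robin scheduling is folklore. Other asynchronous hyperlogics with decidable fragments appear in [4, 7]. Regaud and Zimmermann [10] show that model checking full A-HLTL, without the fairness requirement, is equivalent to truth in second-order arithmetic.

## 7 Conclusion

Over fair trajectories, a phase formula that holds initially can be maintained exactly when no legal prefix leads to a stuck set. This gives a short proof of the stuttering reduction, with a corrected translation, for all sentences $\forall\pi_1\ldots\pi_n.\mathsf E.\psi$ with $\psi$ admissible. Our translation enumerates sets of traces, whereas the repaired original enumerates cycles and can be smaller when there are few of them. Comparing the two in a model checker is left for future work.

## A Full Proof of the Reduction

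Both lemmas concern an arbitrary tuple $\sigma$ of traces and an arbitrary phase formula.

**Lemma 1.** *If $x$ and $y$ are reachable, then $\max(x,y)$ is consistent.*

*Proof.* Fix a link $(i,j,p)$. Let $f(m)$ count the changes of $p$ on $\sigma_i$ up to and including position $m$, taking $p$ to be false before position $0$. Define $g$ likewise for $\sigma_j$. Both functions start at $0$ or $1$, grow by $0$ or $1$ per position, and are odd exactly where $p$ holds.

Along an aligned walk $w$, the difference $f(w_i^k)-g(w_j^k)$ is even, starts in $\{-1,0,1\}$, and changes by at most $1$ per step. So it is always $0$. Thus $f(x_i)=g(x_j)$ and $f(y_i)=g(y_j)$, and monotonicity gives

$$f(\max(x_i,y_i))=g(\max(x_j,y_j)).$$

Comparing parities shows that the link holds at $\max(x,y)$. ∎

**Lemma 2.** *A fair aligned walk exists if and only if $\mathbf 0$ is consistent and no set is stuck at a reachable point.*

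*Proof.* ($\Rightarrow$) Let $w$ be fair and aligned, so that $\mathbf 0$ is consistent. Suppose that $X$ is stuck at a reachable point $x$. By fairness, there is a first point $y$ of $w$ for which $I=\{i\in X\mid y_i>x_i\}$ is nonempty. Since $y$ is the first, $z=\max(x,y)$ coincides with $x+\mathbf 1_I$ on $X$. By Lemma 1, $z$ is consistent.

A link with an end in $X$ reads the same values at $x+\mathbf 1_I$ as at $z$. Here (S2) and $z\ge x$ cover the case where its other end lies outside $X$. A link with no end in $X$ reads the same values at $x+\mathbf 1_I$ as at $x$. So $x+\mathbf 1_I$ is consistent, contradicting (S1).

($\Leftarrow$) Let $I_0,I_1,\ldots$ run cyclically through the nonempty subsets of $[n]$. Define an aligned walk by $w^0=\mathbf 0$ and

$$w^{k+1}=\begin{cases}w^k+\mathbf 1_{I_k}&\text{if this point is consistent,}\\ w^k&\text{otherwise.}\end{cases}$$

Suppose that $w$ is not fair. Let $X\neq\emptyset$ be its set of bounded coordinates, and let them be constant from time $m$ on. We show that $X$ is stuck at the reachable point $x=w^m$, which is a contradiction.

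For (S2), take a link $(i,j,p)$ with $i\in X$ and $j\notin X$. From time $m$ on, coordinate $j$ visits every position $\ge x_j$ while coordinate $i$ stays at $x_i$. The link holds throughout, so $p$ is constant on those positions of $\sigma_j$.

For (S1), take a nonempty $I\subseteq X$ and a time $k\ge m$ with $I_k=I$. This move was refused, so some link fails at $w^k+\mathbf 1_I$. That link has an end in $I$, since $w^k$ is consistent. As $w^k$ and $x$ coincide on $X$, condition (S2) shows that the link reads the same values at $x+\mathbf 1_I$. So it fails there too. ∎

**Proof of Theorem 1.** By (C), it suffices to show for each tuple $\sigma$ of traces of $\mathcal K$ that

$$\sigma\models\mathsf E.\psi\quad\text{iff}\quad\psi[\psi_{ph}\triangleleft\psi']\text{ holds on every fair walk.}$$

Each state formula and each monadic formula has the same value on all fair walks. Substitute these values into $\psi$. As a Boolean function of $\psi_{ph}$, what remains is a constant, or $\psi_{ph}$ with a positive occurrence, or $\neg\psi_{ph}$ with a negative occurrence. The constant case is immediate. In the other two cases we may let $\mathsf E$ range over fair walks, since $\psi_{ph}$ depends only on the points visited.

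- *Positive case.* The left side says that a fair aligned walk exists. Every finite prefix of a walk extends to a fair walk. Hence $\psi'$ holds on all fair walks exactly when $\mathbf 0$ is consistent and no set is stuck at a reachable point. Lemma 2 gives the equivalence.
- *Negative case.* Every point lies on a fair walk, so the left side says that some point is inconsistent. On any fair walk, $\psi'$ says that for each link $(i,j,p)$, the proposition $p$ has one and the same value throughout $\sigma_i$ and $\sigma_j$. This means that every point is consistent. So $\neg\psi'$ is equivalent to the left side. ∎

**Proof of Corollary 1.** Theorem 1 reduces the case $\forall^*\mathsf E$ to HyperLTL model checking. Deleting idle steps from a fair walk preserves the value of an admissible formula. By (C), therefore, $\mathcal K\models\exists\pi_1\ldots\pi_n.\mathsf E.\psi$ if and only if $\mathcal K^{st}\models\exists\pi_1\ldots\pi_n.(\mathit{fair}\wedge\psi)$. The two cases with $\mathsf A$ are negations of these two, because $\neg\psi$ is admissible whenever $\psi$ is. ∎

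## B Full Proof of the Repair

**Proof of Theorem 2.** As in Appendix A, it suffices to fix $\sigma$ and show that $\sigma\models\mathsf E.\psi_{ph}$ exactly when the repaired $\psi'_{orig}$ holds on all fair walks.

For each set $P$, add to each $\sigma_i$ a fresh proposition $q_P$ that starts false and flips whenever the *color* $\sigma_i(m)\cap P$ changes. In this proof the links are $(i,j,q_P)$ and $(j,i,q_P)$, for the atomic phase formulas $(i,j,P)$. The terms consistent, aligned, reachable and stuck refer to these links. In particular, $\mathbf 0$ is consistent.

On a fair walk, $\mathit{change}_P(i)$ says that the next move of trace $i$ flips $q_P$. Hence $\mathit{missalign}$ and $\mathit{block}$ depend only on the current point. Also, $\mathit{phase}$ holds at all times before $k$ exactly when $w^0,\ldots,w^k$ are consistent.

*Claim. A fair aligned walk exists if and only if no reachable point satisfies $\mathit{missalign}\vee\mathit{block}$.*

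($\Rightarrow$) Let $w$ be fair and aligned, and let $x$ be reachable. The sequence $\max(x,w^k)$ starts at $x$, grows by at most $1$ per coordinate and step, and is unbounded in every coordinate. Its points are consistent by Lemma 1, so the two ends of each link flip at the same steps. This excludes $\mathit{missalign}$ at $x$.

Let $T_i$ be the first step at which coordinate $i$ of this sequence grows. If $(i,j,P)$ is an arc and $\mathit{change}_P(i)$ holds at $x$, then $T_j\le T_i$, and equality forces $\mathit{change}_P(j)$. Around a cycle of such arcs all these inequalities are equalities. This excludes $\mathit{block}$.

($\Leftarrow$) If no fair aligned walk exists, Lemma 2 gives a set $X$ stuck at a reachable point $x$. Assume that $\mathit{missalign}$ is false at $x$. Keep the arcs $(i,j,P)$, in either direction, for which $i\in X$ and $\mathit{change}_P(i)$ holds. Each of them has $j\in X$, since otherwise (S2) would give $\mathit{missalign}$.

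In the resulting graph on $X$, choose a strongly connected component $I$ that no arc leaves. By (S1), the move from $x$ to $x+\mathbf 1_I$ flips just one end, say $i$, of some link $(i,j,q_P)$. Then $i\in I$ and the arc $(i,j,P)$ was kept. So $j\in I$, and $\mathit{change}_P(j)$ must be false. This arc lies on a simple cycle of kept arcs, so $\mathit{block}$ holds at $x$. This proves the claim.

Consequently, $\psi'_{orig}$ holds on all fair walks exactly when fair aligned walks exist and all of them satisfy $\psi_{ph}$. This condition implies $\sigma\models\mathsf E.\psi_{ph}$.

Conversely, suppose that some fair walk satisfies $\psi_{ph}$. It is aligned, because equal colors change together. It also shows that, for each $(i,j,P)$, the traces $\sigma_i$ and $\sigma_j$ pass through the same sequence of colors. On any aligned walk these two traces have made equally many color changes at every time, and so have equal colors. Thus every fair aligned walk satisfies $\psi_{ph}$. ∎
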